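\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{Sharp Retrieval Guarantees for Dense Associative Memory:\\
Exact Basin Radius, Loading and Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dense Associative Memory (DAM) of order $n\ge3$ keeps a stored random pattern stable at loadings below $p^*=N^{n-1}/(2(2n-3)!!\log N)$. Existing convergence guarantees either require the corruption to be independent of the other patterns, or assume that the signal exceeds the interference at every neuron throughout the basin.

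We remove both restrictions and determine the worst-case basin exactly. For random patterns and $3\le p\le(1-\varepsilon)p^*$, its radius is $(r_n+o(1))N$, where
\[
r_n=\frac{1}{2\,(1+2^{1/(n-1)})},\qquad r_3=\frac{\sqrt2-1}{2}.
\]
From every state with $k$ errors inside this radius, asynchronous updates recover the pattern in $\log k+O(1)$ sweeps, and no faster. Synchronous and random-permutation updates need $O(\log\log N)$ sweeps. Just outside the radius, some states are captured by a mixture of three patterns. Above $(1+\varepsilon)p^*$, the pattern is no longer a fixed point. The same radius governs approximate retrieval at $p=\alpha N^{n-1}$ for small $\alpha$, where we identify the exponent of the residual error. We also obtain a tolerance to repeated adversarial corruption that increases with $n$.

The appendix gives all proofs that are not in the main text.
\end{abstract}

\section{Introduction}

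A Dense Associative Memory (DAM) of order $n$ \cite{krotov} encodes patterns $\bxi^1,\dots,\bxi^p\in\{-1,+1\}^N$ in the energy
\begin{equation}\label{eq:energy}
E(\bx)=-\frac{1}{N^{n-1}}\sum_{\mu=1}^p\Bigl(\sum_{i=1}^N\xi_i^\mu x_i\Bigr)^n .
\end{equation}
Retrieval starts from a corrupted pattern and repeatedly gives a neuron the value of lower energy. A retrieval guarantee involves three quantities: the number of patterns, the number of corrupted bits, and the time needed.

Gaikwad \cite{gaikwad} recently gave a finite-size guarantee of $O(\log N)$ asynchronous sweeps from every state whose overlap with the target is at least $\gamma$. The argument assumes that the signal exceeds the interference at every neuron of every such state. For random patterns, this hypothesis is claimed up to a loading of order $N^{n-1}/(\log N)^n$. The logarithmic loss in the loading, the treatment of synchronous updates, and the tightness of the time and robustness bounds are left open there.

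This paper proves a version of that theorem for random patterns and $n\ge3$ in which all three quantities are optimal. No interference hypothesis is needed, and the loading improves by a factor of order $(\log N)^{n-1}$. The admissible overlaps are those above
\[
\gamma_n=\frac1{1+2^{-1/(n-1)}} .
\]
The obstruction at $\gamma_n$ is easy to describe. An adversary flips $uN/2$ bits at which two other patterns both disagree with the target. The three overlaps become approximately $1-u$, $u$ and $u$, and the two competitors outvote the target once $2u^{n-1}>(1-u)^{n-1}$. The main work is to show that no other corruption does better, although the adversary has nearly $N^{n-1}$ patterns to exploit. We allow some fields to point the wrong way, and prove that such fields are always fewer than the current errors.

Section~\ref{sec:results} states the results, and Section~\ref{sec:framework} presents the counting argument and the inequality that produces $\gamma_n$. Appendix~\ref{app:proofs} completes the proofs.

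\section{Related Work}

For the quadratic model of \cite{hopfield}, the exact-retrieval capacity was established in \cite{mceliece}, with a converse in \cite{bovier}. Koml\'os and Paturi \cite{komlos} proved that this model corrects $0.024N$ arbitrary errors in $O(\log\log N)$ parallel steps when $p<N/(4\log N)$, and they treated approximate retrieval at linear loading. Our analysis close to the target follows their strategy of a union bound over pairs of small sets. For $n=2$, the idea of placing errors where other memories outvote the target is also old \cite{montgomery,komlos}, and residual errors are bounded from below in \cite{loukianova}.

For higher orders, Newman \cite{newman} proved the existence of energy barriers at loading $\alpha N^{n-1}$. Burshtein \cite{burshtein} obtained attraction at loadings up to $p^*$ from any error fraction below $1/2$, for errors independent of the other patterns. The threshold $p^*$ is also derived in \cite{krotov}, and stability below it is proved in \cite{demircigil,gayrard}. We claim no novelty for that part. Mixture states go back to \cite{amit}. Gayrard \cite{gayrard} proved that they are fixed points of DAM at suitable loadings, using a reduction to uniform sign vectors that we also use. Mimura et al.\ \cite{mimura} describe parallel dynamics from a randomly corrupted pattern as $N\to\infty$. To our knowledge, the worst-case radius has not been determined before for any $n\ge3$.

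\section{Problem Formulation}

\subsection{Model and Updates}

Fix $n\ge3$, and write $d=n-1$, $\kappa=(2n-3)!!$ and $F=-E$. The overlaps and local fields are
\[
m^\mu(\bx)=\frac1N\sum_{i}\xi_i^\mu x_i,\qquad
h_i(\bx)=\frac{F(+1,\bx_{-i})-F(-1,\bx_{-i})}{2n}.
\]
An update sets $x_i\leftarrow\sign(h_i(\bx))$, with no change if $h_i(\bx)=0$. This is the rule of \cite{krotov} and the best-response rule of \cite{gaikwad}. We consider three schedules.
\begin{itemize}[itemsep=1pt]
\item \textbf{Asynchronous:} each step updates an independent uniformly chosen neuron. A sweep is $N$ steps.
\item \textbf{Permutation:} each sweep updates the $N$ neurons one at a time, in a fresh uniformly random order.
\item \textbf{Synchronous:} a sweep is a single step that updates all neurons at once.
\end{itemize}
The state after $t$ steps is $\bx^{(t)}$. For a target $\bxi^\nu$, let $T$ be the time, measured in sweeps, of the first visit to $\bxi^\nu$. The error set of a state and its size are
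\[
A(\bx)=\{i:x_i\ne\xi_i^\nu\},\qquad k(\bx)=|A(\bx)|=\tfrac N2\bigl(1-m^\nu(\bx)\bigr).
\]
We write $\dist$ for Hamming distance.

\subsection{Patterns and Thresholds}

Unless stated otherwise, the $\xi_i^\mu$ are independent uniform signs. We write $\PP$ for probability over the patterns, and $\Pr$ for probability over the schedule with the patterns fixed. The initial state may depend on all the patterns, but not on the schedule.

Set $p^*=N^d/(2\kappa\log N)$. Define $r_n,s_n\in(0,1/4)$ and $\gamma_n$ by
\begin{equation}\label{eq:constants}
(1-2r_n)^d=2(2r_n)^d,\qquad (1-2s_n)^d=(2s_n)^{d-1},\qquad \gamma_n=1-2r_n .
\end{equation}
Then $s_n<r_n$, and both increase to $1/4$ as $n\to\infty$.
\begin{center}
\begin{tabular}{cccc}
\toprule
$n$ & $\gamma_n$ & $r_n$ & $s_n$\\
\midrule
3 & 0.586 & 0.207 & 0.191\\
4 & 0.558 & 0.221 & 0.215\\
5 & 0.543 & 0.228 & 0.225\\
\bottomrule
\end{tabular}
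\end{center}
Results hold for $N\ge N_0$. The positive constants $c,C,N_0$ depend only on $n$ and on the parameters fixed in the statement, and may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cN}$.

\section{Main Results}\label{sec:results}

\begin{theorem}[Convergence Rate]\label{thm:convergence}
Fix $\varepsilon\in(0,1)$ and $\gamma\in(\gamma_n,1)$, and let $p\le(1-\varepsilon)p^*$. With probability at least $1-N^{-c}$ over the patterns, $\bxi^\nu$ is a fixed point, and the following hold for every $\bx^{(0)}\neq\bxi^\nu$ with $m^\nu(\bx^{(0)})\ge\gamma$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Under asynchronous updates, for all $v\ge0$,
\[
\Pr\bigl[\,|T-\log k(\bx^{(0)})|>v\,\bigr]\le Ce^{-v/2}+e^{-cN}.
\]
\item Under synchronous updates, $T\le C\log\log N$. Under permutation updates, the same bound holds with probability at least $1-N^{-c}$.
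\end{enumerate}
For $\gamma\in(0,\gamma_n]$, there is $\beta=\beta(n,\gamma)>0$ such that the same conclusions hold for all initial states that also satisfy $\max_{\mu\ne\nu}|m^\mu(\bx^{(0)})|\le\beta$. If $p\le(1-\varepsilon)p^*/n$, these statements hold for all targets $\nu$ simultaneously.
\end{theorem}

\begin{theorem}[Optimality of the Basin]\label{thm:radius}
Fix $\gamma\in(0,\gamma_n)$ and $\delta>0$. There is $\alpha_0>0$ such that, for $3\le p\le\alpha_0N^d$, w.o.p.\ over the patterns there is a state $\bx^{(0)}$ with $m^\nu(\bx^{(0)})\ge\gamma$ and the following property. Under each schedule, w.o.p.\ the trajectory never visits $\bxi^\nu$, and after $C$ sweeps it stays within distance $\delta N$ of the bitwise majority of $\bxi^\nu$ and two other patterns.
\end{theorem}

In the next theorem the network starts at $\bxi^\nu$. Before every sweep, an adversary who knows the patterns and the past flips up to $\rho N$ bits.

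\begin{theorem}[Adversarial Robustness]\label{thm:adversarial}
Fix $\delta>0$. Fix $\rho<s_n$ for permutation or synchronous updates, and $\rho<(1-1/e)s_n$ for asynchronous updates. There are $\alpha_0>0$ and $s<s_n$ such that, for $p\le\alpha_0N^d$, the following holds with probability at least $1-e^{-c\sqrt N}$ over the patterns. Against every adversary, w.o.p.\ the state has at most $sN$ errors throughout the first $e^{cN}$ sweeps. Under permutation or synchronous updates, each of these sweeps moreover ends with at most $\delta N$ errors.
\end{theorem}

If $p\le(1-\varepsilon)p^*$, Theorem~\ref{thm:convergence} then gives exact recovery once the attacks stop. By Theorem~\ref{thm:radius}, a single attack with $\rho>r_n$ defeats retrieval.

\begin{theorem}[Capacity Threshold and Residual Error]\label{thm:capacity}
Fix $\varepsilon\in(0,1)$ and $\gamma\in(\gamma_n,1)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
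\item If $p\ge(1+\varepsilon)p^*$, then $\PP[\bxi^\nu\text{ is a fixed point}]\to0$.
\item Let $p=\lfloor\alpha N^d\rfloor$, with $\alpha>0$ fixed and sufficiently small in terms of $n,\gamma,\varepsilon$. Put
\[
\delta_\pm=\exp\Bigl(-\frac{1\mp\varepsilon}{2\kappa\alpha}\Bigr).
\]
With probability tending to one over the patterns, the following holds from every $\bx^{(0)}$ with $m^\nu(\bx^{(0)})\ge\gamma$. W.o.p.\ the asynchronous trajectory has at most $\delta_+N$ errors at all times after $C/\alpha$ sweeps, and it ends at a fixed point with at least $\delta_-N$ errors. Here $C$ does not depend on $\alpha$.
\end{enumerate}
\end{theorem}

\section{Analytical Framework}\label{sec:framework}

Multiplying the $i$th coordinate of every pattern and state by $\xi_i^\nu$ preserves the overlaps and commutes with the dynamics. We therefore assume from now on that $\nu=1$ and $\bxi^1=\one$. The other patterns remain independent and uniform. The central object is the set of neurons whose field does not point to the target,
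\[
B(\bx)=\{i:h_i(\bx)\le0\}.
\]

\subsection{Contraction Analysis}

The two lemmas in this subsection hold for arbitrary patterns.

\begin{lemma}[Error Contraction]\label{lem:contraction}
Let $\theta\in(0,1)$ and let $K$ be an integer. Suppose that $|B(\bx)|\le\theta k(\bx)$ whenever $k(\bx)\le K$. The asynchronous trajectory from a state with $k_0\le K$ errors ever leaves $\{k\le K\}$ with probability at most $\theta^{K+1-k_0}$. For integers $t\ge0$,
\[
\Pr[T>t]\le k_0e^{-(1-\theta)t}+\theta^{K+1-k_0}.
\]
\end{lemma}

\begin{proof}
Let $U$ and $D$ count the neurons whose update would create and remove an error, respectively. At every state, $U\le|B\setminus A|$ and $|A\setminus B|\le D\le k$, so
\begin{equation}\label{eq:drift}
D-U\ge k-|B|.
\end{equation}
On $\{k\le K\}$ this gives $D-U\ge(1-\theta)k$, and hence $U\le\theta D$. Thus $\theta^{-k(\bx^{(t)})}$ and $(1-\frac{1-\theta}N)^{-t}k(\bx^{(t)})$ are nonnegative supermartingales up to the exit time. Apply optional stopping to the first and Markov's inequality to the second.
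\end{proof}

For a state $\bz$, the \emph{reference trajectory} $\by^{(t)}$ towards $\bz$ starts at $\bx^{(0)}$, follows the same schedule as $\bx^{(t)}$, and sets every selected neuron $i$ to $z_i$. Put $\omega(b)=4b\log(1/b)$.

\begin{lemma}[Tracking]\label{lem:tracking}
Let $p\le N^d$ and fix $b\in(0,e^{-2}]$. Use any of the three schedules, possibly starting in the middle of a sweep. Let $t_*$ be the first $t$ at which more than $bN$ neurons satisfy $z_ih_i(\bx^{(t)})\le0$. The following hold w.o.p.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\dist(\bx^{(t)},\by^{(t)})\le\omega(b)N$ for all $t\le t_*$.
\item $\dist(\by^{(t)},\bz)\le\omega(b)N$ after $\lceil\log(1/b)\rceil$ sweeps.
\item Suppose that $\bz=\one$, that $k(\bx^{(0)})\le aN$, and that $|B(\bx)|\le bN$ whenever $k(\bx)\le(a+\omega(b))N$. Then $t_*=\infty$, and $k(\bx^{(t)})\le2\omega(b)N$ at all times after $\lceil\log(1/b)\rceil$ sweeps.
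\end{enumerate}
\end{lemma}

\subsection{Geometry of the Basin}

We will see that a state has substantial overlap with only boundedly many patterns. The values of these patterns at a random neuron form a nearly uniform sign vector $\zeta$. The corruption is then described by the fraction $f(\zeta)$ of errors among the neurons of each type. The next lemma bounds the interference that any such $f$ can produce.

\begin{lemma}[Three-Group Inequality]\label{lem:geometry}
Let $J$ be finite, let $\zeta$ be uniform on $\{-1,+1\}^J$, and let $f:\{-1,+1\}^J\to[0,1]$. Put $u=2\E f$ and $a_j=-2\E[f(\zeta)\zeta_j]$. Let $X(\zeta)=\sum_jw_j\zeta_j$, where $|w_j|\le|a_j|^d$. Then $|X|\le u^{d-1}$. If $u<2r_n$, the event $X\le-\gamma_n^d$ has probability at most $1/8$.
\end{lemma}

\begin{proof}
Clearly $|a_j|\le u$. Since $0\le f\le1$, the odd part $f_o(\zeta)=\frac12(f(\zeta)-f(-\zeta))$ satisfies $\E f_o^2\le\frac12\E f^2\le u/4$. Bessel's inequality gives
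\begin{equation}\label{eq:bessel}
\sum_ja_j^2\le4\E f_o^2\le u .
\end{equation}
Hence $W:=\sum_j|w_j|\le u^{d-1}$, which is the first claim.

Now let $u<2r_n$, and put $t=\gamma_n^d=2(2r_n)^d$. Since $2r_n\ge\sqrt2-1>2/5$,
\[
\max_j|w_j|<\frac t2,\qquad W<\frac{t}{4r_n}<\frac{5t}4 .
\]
We may assume $W\ge t$, so that $g:=W-t\in[0,t/4)$. List the weights $|w_j|$ in decreasing order, and let $G_1$ be the shortest initial run whose total exceeds $g$. Either $G_1$ is a single weight, or all its weights are at most $g$ and its total is at most $2g$. In both cases the total is below $t/2$. The remaining weights therefore have total above $g$, and we form $G_2$ from them in the same way. The rest, $G_3$, has total above $W-t=g$.

If one of the three groups contributes a nonnegative amount to $X$, then $X>-(W-g)=-t$. The three contributions are independent and symmetric, so they are all negative with probability at most $1/8$.
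\end{proof}

The signal is $(1-u)^d$. For an error fraction $u/2$ below $s_n$, it exceeds $|X|$ everywhere. Between $s_n$ and $r_n$, it is outvoted on at most one eighth of the neurons. Since $1/8<s_n$, the drift \eqref{eq:drift} still points to the target.

\subsection{Interference for Random Patterns}

\begin{proposition}[Uniform Field Estimates]\label{prop:random}
Fix $r<r_n$, $s<s_n$ and $b,\lambda,\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item There is $\alpha_0>0$ such that, for $p\le\alpha_0N^d$, with probability at least $1-e^{-c\sqrt N}$ all states satisfy
\[
|B(\bx)|\le bN\ \text{ if }k(\bx)\le sN,\qquad
|B(\bx)|\le(\tfrac18+b)N\ \text{ if }k(\bx)\le rN .
\]
\item There is $\delta_0=\delta_0(n,\lambda)\in(0,1/36]$ such that, for $p\le N^d$, with probability at least $1-e^{-c\sqrt N}$ all states with $k(\bx)\le\delta_0N$ satisfy
\[
\#\{i:|h_i(\bx)-h_i(\one)|\ge\lambda\}\le k(\bx)^{3/2}N^{-1/2}.
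\]
\item If $j\in\{1,n\}$ and $p\le(1-\varepsilon)p^*/j$, then $\PP[h_i(\one)<\varepsilon/8]\le N^{-j(1+\varepsilon/3)}$ for each $i$.
\end{enumerate}
\end{proposition}

Part (a) brings the trajectory into a small ball in a bounded number of sweeps. Inside that ball, parts (b) and (c) give a contraction factor $\theta=\sqrt{k/N}$, which improves as the errors disappear. Only part (c) needs the logarithm in the loading. This is why the optimal radius and the optimal loading are attained together.

\section{Positioning Against Gaikwad (2026)}

Table~\ref{tab:comparison} compares the two sets of guarantees. The signal-dominance condition used in the appendix of \cite{gaikwad} serves to make $B(\bx)$ empty throughout the basin. This is the limiting case $\theta\to0$ of Lemma~\ref{lem:contraction}.

\begin{table}[h]
\centering\small
\caption{Guarantees for random patterns and $n\ge3$}
\label{tab:comparison}
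\begin{tabular}{@{}lcc@{}}
\toprule
Property & As stated in \cite{gaikwad} & This paper\\
\midrule
Loading for exact retrieval & $O(N^{n-1}/(\log N)^n)$ & $(1-\varepsilon)p^*$, optimal\\
Worst-case initial overlap & no threshold identified & $\gamma>\gamma_n$, optimal\\
Asynchronous sweeps & $O(\log N)$ & $\log k+O(1)$, two-sided\\
Synchronous sweeps & open & $O(\log\log N)$\\
Tolerance per permutation sweep & below $1/(2n)$ & between $s_n$ and $r_n$\\
Error fraction at $p=\alpha N^{n-1}$, $\alpha\to0$ & not considered & $e^{-(1+o(1))/(2\kappa\alpha)}$\\
\bottomrule
\end{tabular}
\end{table}

Our converse results also qualify two statements in \cite{gaikwad}. Its Theorem~1 is worded for loadings up to $N^{n-1}/(2n(n-1))$ under a separation assumption alone, namely that all competing overlaps in the basin are at most some $\beta<\gamma$. Since $|m^\mu(\bx)|\le|m^\mu(\bxi^\nu)|+1-\gamma$ in the basin, random patterns satisfy this assumption w.o.p.\ for every $\gamma>1/2$. Theorems~\ref{thm:radius} and~\ref{thm:capacity}(a) therefore show that separation alone does not imply retrieval. Theorem~\ref{thm:radius} also shows that the guarantee for random patterns, stated there for every $\gamma\in(0,1)$, cannot hold for $\gamma<\gamma_n$. Our proofs use no result of \cite{gaikwad}.

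\section{Conclusion}

For DAM of every order $n\ge3$ with random patterns, we determined the worst-case basin radius, the loading threshold for exact retrieval, and the asynchronous retrieval time up to a bounded number of sweeps. The radius is the same for three patterns as for $(1-\varepsilon)p^*$ patterns.

The results have limits. The constants $c,C,N_0,\alpha_0$ are not optimized, and the boundary cases $\gamma=\gamma_n$ and $p\sim p^*$ are not decided. For structured patterns we have only the conditional Lemmas~\ref{lem:contraction} and~\ref{lem:tracking}. The tolerance to repeated attacks is bracketed but not determined. For cubic DAM with permutation updates, it lies between $0.190$ and $0.208$.

Natural next questions are the radius under adversarial update orders, and its dependence on $\alpha$ when $p=\alpha N^{n-1}$.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

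\subsection{Notation and Local Field Decomposition}

Write $m^\mu_{-i}(\bx)=m^\mu(\bx)-\xi_i^\mu x_i/N$ and
\[
\psi(v)=\frac{N}{2n}\Bigl[\bigl(v+\tfrac1N\bigr)^n-\bigl(v-\tfrac1N\bigr)^n\Bigr]
=\frac N2\int_{-1/N}^{1/N}(v+w)^d\,\mathrm{d}w .
\]
By \eqref{eq:energy}, the field splits exactly into signal and interference:
\begin{equation}\label{eq:field}
h_i(\bx)=\psi\bigl(m^1_{-i}(\bx)\bigr)+\eta_i(\bx),\qquad
\eta_i(\bx)=\sum_{\mu\ge2}\xi_i^\mu\,\psi\bigl(m^\mu_{-i}(\bx)\bigr).
\end{equation}
The integral formula gives $\psi(v)=v^d+O(1/N)$ on $[-1,1]$, and
\begin{equation}\label{eq:psi}
|\psi(v)|\le(|v|+1/N)^d,\qquad|\psi'(v)|\le d(|v|+1/N)^{d-1}.
\end{equation}
For any function $\varphi$, put $\varphi^\pm(m)=\frac12[\varphi(m+1/N)\pm\varphi(m-1/N)]$. Checking the two cases $\xi_ix_i=\pm1$ shows that
\begin{equation}\label{eq:cavity}
\xi_i\,\varphi(m-\xi_ix_i/N)=\xi_i\,\varphi^+(m)-x_i\,\varphi^-(m).
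\end{equation}

We use the Azuma--Hoeffding and bounded-difference inequalities, and Hoeffding's inequality for sampling with or without replacement \cite{hoeffding,blm}. We also use the following standard bounds, in which $\bar\Phi$ is the standard Gaussian upper tail and the $\zeta_j$ are independent uniform signs.
\begin{itemize}[itemsep=1pt]
\item \emph{Khintchine:} $\|\sum_jw_j\zeta_j\|_q\le\sqrt q\,\|w\|_2$ for $q\ge2$.
\item \emph{Berry--Esseen:} $|\PP[\sum_jw_j\zeta_j\ge t\|w\|_2]-\bar\Phi(t)|\le C\|w\|_3^3/\|w\|_2^3$ for all $t$.
\item \emph{Bernstein:} if independent centered $Y_\mu$ satisfy $\sum_\mu\E|Y_\mu|^q\le\frac12q!\,vM^{q-2}$ for all integers $q\ge2$, then $\PP[|\sum_\mu Y_\mu|\ge t]\le2\exp(-t^2/(2v+2Mt))$.
\end{itemize}
If $NM$ is a sum of $N-o(N)$ independent uniform signs, then \eqref{eq:psi}, Khintchine's inequality and the central limit theorem give, for each fixed $q\ge2$,
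\begin{equation}\label{eq:moments}
\E\psi(M)^2=(\kappa+o(1))N^{-d},\qquad \E|\psi(M)|^q=O(N^{-qd/2}).
\end{equation}
Indeed, $\kappa$ is the moment of order $2d$ of a standard Gaussian.

\subsection{Interference from Small Overlaps}

\begin{lemma}[Concentration]\label{lem:bernstein}
Let $L>0$ and $\tau\in(0,2]$. Let $Y$ be centered with $|Y|\le LR^{d-1}W$, where $0\le R\le\tau$, and where $\|R\|_q\le3\sqrt{q/N}$ and $\|W\|_q\le5q$ for all $q\ge2$. If $Z$ is a sum of at most $\alpha N^d$ independent copies of $Y$, then for all $t>0$,
\[
\PP[|Z|\ge LNt]\le2\exp\bigl(-cN\min\{t^2/\alpha,\ t/\tau\}\bigr),
\]
with $c$ depending only on $n$.
\end{lemma}

\begin{proof}
Since $d\ge2$, we have $R^{d-1}\le C\tau$. By Cauchy--Schwarz and $q^q\le e^qq!$,
\[
\E|Y/L|^q\le(C\tau)^{q-2}\,\|R\|_{4(d-1)}^{2(d-1)}\,\|W\|_{2q}^q\le q!\,C'N^{1-d}(C'\tau)^{q-2}.
\]
Apply Bernstein's inequality with $v=2C'\alpha N$ and $M=C'\tau$.
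\end{proof}

For $\tau\in(0,1)$, let $[v]_\tau$ be the point of $[-\tau,\tau]$ nearest to $v$. Set
\[
\psi_\tau(v)=\psi([v]_\tau),\qquad g_i(\bx)=\sum_{\mu\ge2}\xi_i^\mu\,\psi_\tau\bigl(m^\mu_{-i}(\bx)\bigr).
\]

\begin{lemma}[Truncated Interference]\label{lem:small}
There is $C_1=C_1(n)$ with the following property. Fix $\tau\in(0,1)$ and let $p\le\tau^2N^d$. Then w.o.p., for all states $\bx$ and all $\lambda>0$,
\[
\#\{i:|g_i(\bx)|\ge\lambda\}\le C_1\tau^2N/\lambda^2 .
\]
\end{lemma}

\begin{proof}
Fix $\bx$ and a set $S$ of $\ell\ge1$ neurons. Consider one uniform pattern $\bxi$, let $m$ be its overlap with $\bx$, and put $\Sigma_S=\sum_{i\in S}\xi_i$. By \eqref{eq:cavity}, its contribution to $\sum_{i\in S}g_i(\bx)$ is
\[
Y=\sum_{i\in S}\xi_i\psi_\tau(m_{-i})=\Sigma_S\,\psi_\tau^+(m)-\psi_\tau^-(m)\sum_{i\in S}x_i .
\]
It is centered, because $\xi_i$ is independent of $m_{-i}$.

Let $R=\min\{|m|,\tau\}+2/N\le2\tau$. By \eqref{eq:psi}, $|\psi_\tau^+(m)|\le R^d$ and $|\psi_\tau^-(m)|\le dR^{d-1}/N$. Therefore
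\[
|Y|\le d\sqrt{\ell/N}\,R^{d-1}W,\qquad W=1+|\Sigma_S|\,R\sqrt{N/\ell}.
\]
Khintchine's inequality and Cauchy--Schwarz give $\|R\|_q\le2\sqrt{q/N}$ and $\|W\|_q\le1+4q$. Apply Lemma~\ref{lem:bernstein} with $\alpha=\tau^2$ and with $t$ a large multiple of $\tau$. For some $C=C(n)$,
\[
\Bigl|\sum_{i\in S}g_i(\bx)\Bigr|\le C\tau\sqrt{\ell N}
\]
except with probability $2\cdot8^{-N}$. There are at most $4^N$ pairs $(\bx,S)$, so w.o.p.\ this holds for all of them. Each of the sets $\{i:g_i(\bx)\ge\lambda\}$ and $\{i:g_i(\bx)\le-\lambda\}$ then has size at most $C^2\tau^2N/\lambda^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tracking} (Tracking)}

\begin{proof}
Let $K=\lceil\log(1/b)\rceil\ge2$. In $KN$ asynchronous steps, the expected number of neurons never selected is at most $Ne^{-K}\le bN$. By bounded differences, this number is at most $2bN$ w.o.p. Under the other schedules, every neuron is selected within a time of two sweeps. This proves (b).

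For (a), call an update of neuron $i$ from the state $\bx^{(t)}$ \emph{bad} if $t<t_*$ and $z_ih_i(\bx^{(t)})\le0$. If $t\le t_*$ and $x_i^{(t)}\ne y_i^{(t)}$, then $i$ has been updated and its last update was bad. This settles the synchronous case. For the other schedules, first fix $t$.

\emph{Asynchronous updates.} Each update is bad with conditional probability at most $b$. By Azuma--Hoeffding, w.o.p.\ at most $(K+1)bN$ of the last $\min\{t,KN\}$ updates are bad. If $t>KN$, then w.o.p.\ at most $2bN$ neurons were not selected in that window. The total is at most $(K+3)bN\le\omega(b)N$.

\emph{Permutation updates.} When $j$ neurons remain in a sweep, the next update is bad with conditional probability at most $\min\{1,bN/j\}$. Comparison with an integral gives
\begin{equation}\label{eq:harmonic}
\sum_{j=1}^N\min\{1,\ell/j\}\le\ell\log(eN/\ell)\qquad(0<\ell\le N).
\end{equation}
So w.o.p.\ a given sweep has at most $b(2+\log(1/b))N$ bad updates. The last update of a neuron lies in the current or the previous sweep, which again gives at most $\omega(b)N$.

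\emph{All times.} The failure probability for each $t$ is at most $e^{-cN}$, uniformly in $t$. A union bound covers all $t\le e^{cN/2}$. Under single-neuron updates, the integer $N^dF$ strictly increases at every flip, and its absolute value is at most $pN^n$. So $\bx^{(t)}$ changes at most $2pN^n$ times, while $\by^{(t)}$ changes at most $N$ times. Whenever a change is possible, the expected wait for the next change is at most $2N$ steps. By Markov's inequality, w.o.p.\ both trajectories are constant from step $\lfloor e^{cN/2}\rfloor$ on. This proves (a).

In (c), we have $k(\by^{(t)})\le aN$ at all times. If $t_*$ were finite, (a) would give $k(\bx^{(t_*)})\le(a+\omega(b))N$. Then $|B(\bx^{(t_*)})|\le bN$, contrary to the definition of $t_*$. Now combine (a) and (b).
\end{proof}

\subsection{The First Sweeps}

\begin{lemma}[Entry]\label{lem:entry}
Fix $r<r_n$ and $\delta>0$. There is $\alpha_0>0$ such that, for $p\le\alpha_0N^d$, the following holds with probability at least $1-e^{-c\sqrt N}$ over the patterns. From every state with at most $rN$ errors and under each schedule, w.o.p.\ $k(\bx^{(t)})\le\delta N$ at all times after $C$ sweeps.
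\end{lemma}

\begin{proof}
Let $s=0.19$ if $n=3$, and $s=0.213$ if $n\ge4$. Then
\begin{equation}\label{eq:numerics}
\tfrac18\bigl(1+\log(8r_n)\bigr)<s<s_n .
\end{equation}
For $n=3$, the outer terms are $0.1881\ldots$ and $(3-\sqrt5)/4=0.1909\ldots$. For $n\ge4$, the left side is below $(1+\log2)/8<0.212$, and $0.426^2<0.574^3$ gives $s<s_4\le s_n$.

We may assume $r>s$. Fix $r'\in(r,r_n)$ and $s'\in(s,s_n)$, and then a sufficiently small $b>0$. Work on the event of Proposition~\ref{prop:random}(a) for $r',s',b$.

It suffices to show that w.o.p.\ the trajectory reaches $\{k\le sN\}$ within two sweeps. Indeed, we can choose $b$ with $s+\omega(b)\le s'$ and $2\omega(b)\le\delta$, and apply Lemma~\ref{lem:tracking}(c) from the hitting time.

\emph{Synchronous updates.} After one step the error set lies in $B(\bx^{(0)})$, and $1/8+b<s$.

\emph{Asynchronous updates.} While $sN<k\le r'N$, the expected change of $k$ in one step is at most $1/8+b-s\le-0.06$, by \eqref{eq:drift}. By Azuma--Hoeffding, w.o.p.
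\[
k(\bx^{(t)})\le(r+b)N-0.06\,t
\]
for all $t\le2N$ up to and including the exit time from this range. Since $r+b<r'$ and $r+b-0.12<s$, the exit occurs within $2N$ steps, and it is downward.

\emph{Permutation updates.} Let $v_1=1-1/(8r)\in(0,1/2)$, and consider step $vN$ with $v\le v_1$. Each error is either an initial error that has not been visited, or a neuron that lay in $B$ when it was visited. By Hoeffding's inequality, w.o.p.\ there are at most $((1-v)r+b)N$ errors of the first kind. While $k\le r'N$, step $j+1$ selects a neuron of $B$ with conditional probability at most $(1/8+b)N/(N-j)$. By Azuma--Hoeffding, w.o.p.
\[
\frac{k(\bx^{(vN)})}N\le G(v)+3b,\qquad G(v)=(1-v)r+\frac18\log\frac1{1-v},
\]
for all such steps up to and including the exit time from $\{k\le r'N\}$. On $[0,v_1]$, the function $G$ decreases from $r$ to $\frac18(1+\log(8r))$. For small $b$ there is therefore no exit, and \eqref{eq:numerics} gives $k\le sN$ at step $\lfloor v_1N\rfloor$.
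\end{proof}

Say that $\by$ lies \emph{between} $\bx$ and $\bz$ if $y_i\in\{x_i,z_i\}$ for all $i$.

\begin{lemma}[Capture]\label{lem:capture}
Fix $\lambda>0$, and fix $\tau>0$ sufficiently small in terms of $n,\lambda$. Let $p\le\tau^2N^d$, and suppose that the conclusion of Lemma~\ref{lem:small} holds. Let $J=\{1\}$ or $J=\{1,2,3\}$, and let $\bx^{(0)}$ and $\bz$ satisfy
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $z_i\sum_{\mu\in J}\xi_i^\mu\,m^\mu(\by)^d\ge\lambda$ for all $i$ and all $\by$ between $\bx^{(0)}$ and $\bz$;
\item $|m^\mu(\bx^{(0)})|\le\tau/8$ and $|m^\mu(\bz)|\le\tau/8$ for all $\mu\notin J$.
\end{enumerate}
Then under each schedule, w.o.p.\ $\dist(\bx^{(t)},\by^{(t)})\le\tau N/8$ for all $t$, and $\dist(\bx^{(t)},\bz)\le\tau N/4$ at all times after $C$ sweeps.
\end{lemma}

\begin{proof}
The reference trajectory switches the coordinates where $\bx^{(0)}$ and $\bz$ differ, either all at once or in uniformly random order. After a given number of switches, the mean of its overlap with $\bxi^\mu$ is a convex combination of $m^\mu(\bx^{(0)})$ and $m^\mu(\bz)$. Apply Hoeffding's inequality without replacement, with a union bound over $\mu$ and the number of switches. W.o.p., $|m^\mu(\by^{(t)})|\le\tau/4$ for all $t$ and all $\mu\notin J$.

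On this event, let $\bx$ be within distance $\tau N/8$ of some $\by^{(t)}$. The overlaps of the two states differ by at most $\tau/4$. In particular $|m^\mu(\bx)|\le\tau/2$ for $\mu\notin J$, so the truncation does not affect these patterns. By \eqref{eq:field} and (i),
\[
z_ih_i(\bx)\ge\lambda-C(n)\tau-|g_i(\bx)|\ge\lambda/2-|g_i(\bx)| .
\]
By Lemma~\ref{lem:small}, at most $bN$ neurons have $z_ih_i(\bx)\le0$, where $b=4C_1\tau^2/\lambda^2$.

For small $\tau$ we have $b\le e^{-2}$ and $\omega(b)\le\tau/8$. If $t_*$ were finite, Lemma~\ref{lem:tracking}(a) would make $\bx^{(t_*)}$ a state of the kind just considered, a contradiction. So $t_*=\infty$, and Lemma~\ref{lem:tracking}(a),(b) give both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convergence} (Convergence Rate)}

\begin{proof}
\textbf{Step 1: The small ball.}
Use Proposition~\ref{prop:random}(b) with $\lambda=\varepsilon/8$, and part (c) with $j=1$ and a union bound over neurons. With probability at least $1-N^{-c}$,
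\begin{equation}\label{eq:local}
|B(\bx)|\le k(\bx)^{3/2}N^{-1/2}\le k(\bx)/6\qquad\text{whenever }k(\bx)\le\delta_0N .
\end{equation}
In particular, $\one$ is a fixed point. We may decrease the constant $\delta_0$ as needed in Step~5.

\medskip\noindent\textbf{Step 2: Reaching the small ball.}
Since $p=o(N^d)$, the loading conditions of Lemmas~\ref{lem:entry} and~\ref{lem:capture} hold. If $\gamma>\gamma_n$, Lemma~\ref{lem:entry} with $r=(1-\gamma)/2$ gives $k\le\delta_0N/2$ after $C$ sweeps, w.o.p.

If $\gamma\le\gamma_n$, first use Lemma~\ref{lem:capture} with $J=\{1\}$, $\bz=\one$, $\lambda=\gamma^d$ and a small $\tau\le2/5$. Set $\beta=\tau/8$. Condition (i) holds because $m^1(\by)\ge\gamma$ between $\bx^{(0)}$ and $\one$. Condition (ii) holds for $\bx^{(0)}$ by assumption, and for $\one$ w.o.p.\ by Hoeffding's inequality. After $C$ sweeps we have $k\le N/10$, and Lemma~\ref{lem:entry} applies.

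Let $k_0=k(\bx^{(0)})$, and skip this step if $k_0\le\delta_0N/2$. For the upper bounds on $T$, it remains to treat a start with $1\le k_1\le\min\{k_0,\delta_0N/2\}$ errors.

\medskip\noindent\textbf{Step 3: Asynchronous upper bound.}
By Lemma~\ref{lem:contraction} with $\theta=1/6$, the trajectory ever leaves $\{k\le\delta_0N\}$ with probability at most $6^{-\delta_0N/2}$. Inside this ball, consider
\[
V(k)=k+4k^{3/2}N^{-1/2}\le2k .
\]
For $k\ge1$, Taylor's formula gives $(k\pm1)^{3/2}\le k^{3/2}\pm\frac32k^{1/2}+\frac12$. By \eqref{eq:drift} and \eqref{eq:local}, we have $D-U\ge k-k^{3/2}N^{-1/2}\ge5k/6$, and $U\le D\le k$. The one-step increments therefore satisfy
\[
N\,\E[\Delta k]\le-k+k^{3/2}N^{-1/2},\qquad N\,\E[\Delta(k^{3/2})]\le-\tfrac54k^{3/2}+k .
\]
It follows that $N\,\E[\Delta V]\le-V+4kN^{-1/2}\le-(1-4N^{-1/2})V$. Since $V\ge1$ away from the target,
\[
\Pr[T>t\text{ and no exit}]\le Ck_1\exp\bigl(-(1-4N^{-1/2})t\bigr).
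\]
At $t=\log k_0+v$, the right side is at most $Ce^{-v/2}$. The sweeps spent in Step~2 change only the constant $C$.

\medskip\noindent\textbf{Step 4: Asynchronous lower bound.}
Let $t=\log k_0-v\ge0$, and let $Z$ count the initial errors that are not selected in the first $\lfloor tN\rfloor$ steps. Then $\E Z\ge k_0(1-1/N)^{tN}\ge e^v/2$. The indicators that make up $Z$ are pairwise negatively correlated, so the variance of $Z$ is at most $\E Z$. Chebyshev's inequality gives $\Pr[T\le t]\le\Pr[Z=0]\le2e^{-v}$. This proves (a).

\medskip\noindent\textbf{Step 5: The other schedules.}
Suppose a sweep starts with $k=\delta N\ge1$ errors, where $\delta\le\delta_0/2$. By \eqref{eq:local}, a synchronous sweep leaves at most $\delta^{3/2}N$ errors. Hence $O(\log\log N)$ such sweeps leave none.

For a permutation sweep, let $j=\lceil k\delta^{1/4}\rceil\le k$, and call an update bad if it selects a neuron of $B$. Until the $j$th bad update there are at most $2k$ errors, so $|B|\le\ell:=3k\delta^{1/2}$. Sum over the possible positions of the first $j$ bad updates and use \eqref{eq:harmonic}. The probability of at least $j$ bad updates is at most
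\[
\frac{(\ell\log(eN/\ell))^j}{j!}\le\bigl(C\delta^{1/4}\log(1/\delta)\bigr)^j\le\delta^{j/8},
\]
provided $\delta_0$ is small enough. This is at most $N^{-1/16}$. The claim is immediate if $\delta\le N^{-1/2}$, and otherwise it follows from $j\ge N^{3/8}$.

If fewer than $j$ updates are bad, the sweep ends with at most $j-1<\delta^{5/4}N$ errors. A union bound over $O(\log\log N)$ sweeps proves (b).

\medskip\noindent\textbf{Step 6: All targets.}
If $p\le(1-\varepsilon)p^*/n$, use Proposition~\ref{prop:random}(c) with $j=n$, and a union bound over the $pN\le N^n$ pairs of a target and a neuron. Every other event about the patterns used above fails with probability at most $e^{-c\sqrt N}$, and so survives a union bound over targets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius} (Optimality of the Basin)}

\begin{proof}
Let $\bz=\sign(\one+\bxi^2+\bxi^3)$. Its error set is $Q=\{i:\xi_i^2=\xi_i^3=-1\}$. Fix $u_0$ with $2r_n<u_0<\min\{1-\gamma,1/2\}$, and then a sufficiently small $\iota>0$. W.o.p., $|Q|/N$ is within $\iota$ of $1/4$, and $|m^2(\one)|,|m^3(\one)|\le\iota$. Let the errors of $\bx^{(0)}$ be the first $\lceil u_0N/2\rceil$ elements of $Q$. Then $m^1(\bx^{(0)})\ge\gamma$.

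A state $\by$ between $\bx^{(0)}$ and $\bz$ has $A(\by)\subseteq Q$ and $u:=2k(\by)/N\in[u_0,1/2+2\iota]$. Its overlaps are $m^1(\by)=1-u$ and $m^\mu(\by)=m^\mu(\one)+u$ for $\mu=2,3$. Hence
\[
\sum_{\mu\le3}\xi_i^\mu\,m^\mu(\by)^d=(1-u)^d+(\xi_i^2+\xi_i^3)u^d+O(\iota).
\]
For $i\in Q$ this is at most $(1-u_0)^d-2u_0^d+O(\iota)$. For $i\notin Q$ it is at least $2^{-d}-O(\iota)$. So condition (i) of Lemma~\ref{lem:capture} holds with $J=\{1,2,3\}$ and
\[
\lambda=\tfrac12\min\{2u_0^d-(1-u_0)^d,\ 2^{-d}\},
\]
which is positive by \eqref{eq:constants}.

Take $\tau<\min\{\delta,u_0\}$ small enough for that lemma, and set $\alpha_0=\tau^2$. The states $\bx^{(0)}$ and $\bz$ are independent of the patterns with $\mu\ge4$, so condition (ii) holds w.o.p.\ by Hoeffding's inequality. The lemma shows that the trajectory settles within distance $\delta N$ of $\bz$. It also gives $k(\bx^{(t)})\ge u_0N/2-\tau N/8>0$ for all $t$.
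\end{proof}

\subsection{Proof of Theorem~\ref{thm:adversarial} (Adversarial Robustness)}

\begin{proof}
Let $\chi=1/e$ for asynchronous updates and $\chi=0$ otherwise. Choose $a$ and $s$ with $\rho/(1-\chi)<a<s<s_n$. Then choose $b\in(0,e^{-2}]$ so that
\[
a+\omega(b)\le s,\qquad \chi a+b+\omega(b)+\rho\le a,\qquad\omega(b)\le\delta .
\]
Work on the event of Proposition~\ref{prop:random}(a) for $s$ and $b$.

Suppose a sweep begins with at most $aN$ errors, as the first one does. By Lemma~\ref{lem:tracking}(a),(c), w.o.p.\ the state stays within distance $\omega(b)N$ of the reference trajectory towards $\one$. So it has at most $sN$ errors throughout the sweep.

Under permutation or synchronous updates, the reference trajectory ends the sweep with no errors, and the state has at most $\delta N$ errors. Under asynchronous updates, the reference trajectory ends with at most $(a/e+b)N$ errors w.o.p., by bounded differences. In each case there are at most $(\chi a+b+\omega(b)+\rho)N\le aN$ errors after the next attack.

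These estimates hold conditionally on any past, and fail with probability at most $e^{-c'N}$. A union bound over $e^{c'N/2}$ sweeps completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:capacity} (Capacity Threshold and Residual Error)}

\begin{proof}
\textbf{Part (a).}
Let $\sigma^2=\kappa(p-1)N^{-d}$, so that $\sigma^2\ge(1+\varepsilon-o(1))/(2\log N)$. Put $a=\varepsilon/8$, and fix a set $I$ of $\lfloor N^{1-a}\rfloor$ neurons. Define
\[
w_\mu=\psi\Bigl(\frac1N\sum_{j\notin I}\xi_j^\mu\Bigr),\qquad
\tilde\eta_i=\sum_{\mu\ge2}\xi_i^\mu w_\mu\quad(i\in I).
\]
Given $w=(w_\mu)_{\mu\ge2}$, the variables $\tilde\eta_i$ are independent. By \eqref{eq:moments} and Chebyshev's inequality, with probability tending to one,
\[
\|w\|_2=(1+o(1))\sigma,\qquad \|w\|_3^3/\|w\|_2^3\le Cp^{-1/2}\le C\sqrt{\log N}/N .
\]
The last inequality uses $d\ge2$.

Let $t=\sqrt{2(1-2a)\log N}$, so that $\bar\Phi(t)=N^{-1+2a-o(1)}$. By Berry--Esseen, each event $\tilde\eta_i\le-t\|w\|_2$ has conditional probability at least $N^{-1+2a-o(1)}$. With probability tending to one, it therefore occurs for some $i\in I$.

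Next, $\eta_i(\one)-\tilde\eta_i=\sum_{\mu\ge2}\xi_i^\mu c_\mu$, where the coefficients $c_\mu=\psi(m_{-i}^\mu(\one))-w_\mu$ are independent of $(\xi_i^\mu)_\mu$. The two arguments of $\psi$ differ by $N^{-1}\sum_{j\in I\setminus\{i\}}\xi_j^\mu$. With $q=4/a$, the bounds \eqref{eq:psi}, Cauchy--Schwarz and Khintchine's inequality give $\|c_\mu\|_q\le CN^{-(d+a)/2}$. Applying Khintchine's inequality conditionally, and then Minkowski's inequality, we obtain
\[
\|\eta_i(\one)-\tilde\eta_i\|_q\le\Bigl(q\sum_{\mu\ge2}\|c_\mu\|_q^2\Bigr)^{1/2}\le C\sigma N^{-a/2}.
\]
By Markov's inequality, $|\eta_i(\one)-\tilde\eta_i|\le\sigma$ for all $i\in I$, except with probability $O(1/N)$.

Thus, with probability tending to one, some neuron has
\[
\eta_i(\one)\le-(1-o(1))t\sigma\le-\sqrt{(1-\varepsilon/4)(1+\varepsilon)}+o(1)<-1 .
\]
Its signal is $\psi(1-1/N)\le1$, so $h_i(\one)<0$.

\medskip\noindent\textbf{Part (b), Step 1: The fields at the target.}
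The pair $(\eta_1(\one),\eta_2(\one))$ is a sum of $p-1$ independent centered vectors. Put $M=N^{-1}\sum_{j>2}\xi_j$ for a uniform pattern $\bxi$. The covariance of the two coordinates of one summand is
\[
\E\bigl[\xi_1\xi_2\,\psi(M+\xi_2/N)\,\psi(M+\xi_1/N)\bigr]=\E\,\psi^-(M)^2=O(N^{-d-1}).
\]
By \eqref{eq:moments} and Lyapunov's central limit theorem, $(h_1(\one),h_2(\one))$ converges in law to two independent Gaussians with mean $1$ and variance $\kappa\alpha$.

Set $\lambda=\varepsilon/4$ and $q_\pm=\bar\Phi((1\mp\lambda)/\sqrt{\kappa\alpha})$. By exchangeability and Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{eq:counts}
\#\{i:h_i(\one)\le\lambda\}\le2q_+N,\qquad\#\{i:h_i(\one)\le-\lambda\}\ge q_-N/2 .
\end{equation}
We have $(1-\lambda)^2\ge(1-\varepsilon)(1+\varepsilon/2)$ and $(1+\lambda)^2<1+\varepsilon$. Gaussian tail estimates therefore give $q_+\le\delta_+^{1+\varepsilon/2}$, and $q_-\ge3\delta_-$ for small $\alpha$. We work also on the event of Proposition~\ref{prop:random}(b).

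\medskip\noindent\textbf{Step 2: Upper bound.}
Let $b(\delta)=5\delta^{1+\varepsilon/2}$. Choose $\delta_1\le\delta_0/2$, independent of $\alpha$, so that $b(\delta)\le e^{-2}$ and $2\omega(b(\delta))\le\delta^{1+\varepsilon/4}$ for all $\delta\le\delta_1$. For small $\alpha$, Lemma~\ref{lem:entry} brings the trajectory to $k\le\delta_1N$ in a number of sweeps independent of $\alpha$.

Suppose $\delta_+\le\delta\le\delta_1$. By \eqref{eq:counts} and Proposition~\ref{prop:random}(b), all states with $k\le2\delta N$ satisfy
\[
|B|\le2q_+N+(2\delta)^{3/2}N\le b(\delta)N .
\]
By Lemma~\ref{lem:tracking}(c), a trajectory that starts with $k\le\delta N$ has, w.o.p., $k\le\delta^{1+\varepsilon/4}N$ at all times after $O(\log(1/\delta))$ sweeps.

Iterate from $\delta_1$ until the bound drops below $\delta_+$. The number of stages does not depend on $N$. Their durations are bounded by a geometric progression with sum $O(\log(1/\delta_+))=O(1/\alpha)$.

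\medskip\noindent\textbf{Step 3: Lower bound.}
Since $F$ increases at every flip, the trajectory almost surely ends at a fixed point $\bx$. By Step~2, w.o.p.\ $k(\bx)\le\delta_0N$. At a fixed point, every neuron with $h_i(\bx)<0$ is an error. By \eqref{eq:counts} and Proposition~\ref{prop:random}(b), $k(\bx)\ge q_-N/2-k(\bx)/6$. Hence $k(\bx)\ge q_-N/3\ge\delta_-N$.
\end{proof}

\subsection{Verification for Random Patterns}

It remains to prove Proposition~\ref{prop:random}. Of the preceding lemmas, the proof uses only Lemmas~\ref{lem:geometry}, \ref{lem:bernstein} and~\ref{lem:small}.

\begin{proof}
\textbf{Part (a): The whole basin.}
By \eqref{eq:constants}, we can choose $\lambda'>0$ with
\[
2\lambda'<\min\{(1-2r)^d-\gamma_n^d,\ (1-2s)^d-(2s)^{d-1}\}.
\]
Choose $\tau\in(0,1)$ with $C_1\tau^2/\lambda'^2\le b/2$, and set $\alpha_0=\tau^2$. By Lemma~\ref{lem:small}, w.o.p.\ every state has at most $bN/2$ neurons with $|g_i|\ge\lambda'$.

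Let $K=\lceil12/\tau^2\rceil$. For $J\subseteq\{2,\dots,p\}$, the \emph{type} of neuron $i$ is $\xi_i^J=(\xi_i^\mu)_{\mu\in J}$. There are polynomially many sets $J$ with $|J|\le K$. By Hoeffding's inequality, with probability at least $1-e^{-c\sqrt N}$, every type for every such $J$ has frequency within $N^{-1/4}$ of $2^{-|J|}$. We work on these two events. All $o(1)$ terms below are uniform in $\bx$, $J$ and $i$.

Given $\bx$ and $J$ with $|J|\le K$, let $f(\zeta)$ be the fraction of errors among the neurons of type $\zeta$. Define $u$ and $a_\mu$ as in Lemma~\ref{lem:geometry}. Since $m^\mu(\bx)=m^\mu(\one)-\frac2N\sum_{i\in A(\bx)}\xi_i^\mu$, we have
\[
u=2k(\bx)/N+o(1),\qquad m^\mu(\bx)=a_\mu+o(1)\quad(\mu\in J).
\]
By \eqref{eq:bessel}, $\sum_{\mu\in J}m^\mu(\bx)^2\le2+o(1)$. As $K\tau^2/4\ge3$, fewer than $K$ indices $\mu\ge2$ can have $|m^\mu(\bx)|>\tau/2$.

Now let $J$ be the set of these indices. The truncation does not affect the other non-target patterns. So \eqref{eq:field} becomes
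\[
h_i(\bx)=(1-u)^d+X(\xi_i^J)+g_i(\bx)+o(1),\qquad
X(\zeta)=\sum_{\mu\in J}\bigl(a_\mu^d-[a_\mu]_\tau^d\bigr)\zeta_\mu .
\]
The coefficient of $\zeta_\mu$ has absolute value at most $|a_\mu|^d$, so Lemma~\ref{lem:geometry} applies to $X$.

Consider a neuron with $|g_i(\bx)|<\lambda'$. If $k(\bx)\le sN$, then $|X|\le u^{d-1}$ gives $h_i(\bx)>0$. If $k(\bx)\le rN$, then $u<2r_n$, and $h_i(\bx)\le0$ forces $X(\xi_i^J)\le-\gamma_n^d$. The latter holds for at most $(1/8+o(1))N$ neurons. Adding the at most $bN/2$ remaining neurons proves (a).

\medskip\noindent\textbf{Part (b): Near the target.}
Fix $\bx$ with error set $A$ of size $k$, where $1\le k\le\delta_0N$. Fix a set $S$ of $\ell=\lceil\frac12k^{3/2}N^{-1/2}\rceil\le k$ neurons, and let
\[
Z=\sum_{i\in S}\bigl(\eta_i(\bx)-\eta_i(\one)\bigr).
\]
Let $m$ and $m'$ be the overlaps of one uniform pattern with $\bx$ and $\one$, so that $m-m'=-2\Sigma_A/N$. Its contribution to $Z$ is centered, and by \eqref{eq:cavity} it equals
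\[
Y=\Sigma_S\bigl(\psi^+(m)-\psi^+(m')\bigr)-\psi^-(m)\sum_{i\in S}x_i+\ell\,\psi^-(m').
\]
Put $R=\max\{|m|,|m'|\}+2/N\le2$. By \eqref{eq:psi} and $\ell\le\sqrt{k\ell}$,
\[
|Y|\le\frac{2d}NR^{d-1}\bigl(|\Sigma_S\Sigma_A|+\ell\bigr)\le\frac{2d\sqrt{k\ell}}N\,R^{d-1}W,\qquad W=1+\frac{|\Sigma_S\Sigma_A|}{\sqrt{k\ell}} .
\]
Here $\|R\|_q\le3\sqrt{q/N}$ and $\|W\|_q\le1+2q$. Apply Lemma~\ref{lem:bernstein} with $\alpha=1$, $\tau=2$ and $t=\frac{\lambda}{4d}\sqrt{\ell/k}$. This gives
\[
\PP[|Z|\ge\lambda\ell/2]\le2e^{-2c_1N\ell/k}\le2e^{-c_1\sqrt{kN}},\qquad c_1=c_1(n,\lambda)>0 .
\]

There are at most $(eN/k)^{2k}$ pairs $(A,S)$ of these sizes. Choose $\delta_0$ so that $2\sqrt\delta\log(e/\delta)\le c_1/2$ for all $\delta\le\delta_0$. The union bound over pairs and over $k$ is then at most $2Ne^{-c_1\sqrt N/2}$.

Outside this exceptional event, fewer than $\ell$ neurons have $\eta_i(\bx)-\eta_i(\one)\ge\lambda/2$, and fewer than $\ell$ have $\eta_i(\bx)-\eta_i(\one)\le-\lambda/2$. The signal changes by at most $2dk/N$, which is below $\lambda/2$ for small $\delta_0$. Since $2(\ell-1)<k^{3/2}N^{-1/2}$, part (b) follows.

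\medskip\noindent\textbf{Part (c): The margin at the target.}
This is the usual exponential-moment computation; compare \cite{demircigil,gayrard}. A summand $Y=\xi_i\psi(m_{-i})$ of $\eta_i(\one)$ is symmetric and satisfies $|Y|\le|m_{-i}|+1/N$. For $t=2j\log N$, it follows that $\E e^{2t|Y|}\le C$. Use $\cosh v\le1+v^2/2+v^4e^{|v|}$, Cauchy--Schwarz and \eqref{eq:moments} to get
\[
\E e^{-tY}\le1+(\kappa+o(1))\frac{t^2}{2N^d}+\frac{Ct^4}{N^{2d}}\le\exp\Bigl((\kappa+o(1))\frac{t^2}{2N^d}\Bigr).
\]
For $p\le(1-\varepsilon)p^*/j$, this gives $\E e^{-t\eta_i(\one)}\le N^{j(1-\varepsilon+o(1))}$. The signal is $1-O(1/N)$, so
\[
\PP[h_i(\one)<\varepsilon/8]\le\PP[\eta_i(\one)\le-1+\varepsilon/4]\le N^{-2j(1-\varepsilon/4)+j(1-\varepsilon+o(1))}\le N^{-j(1+\varepsilon/3)} .\qedhere
\]
\end{proof}

\end{document}
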